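# Belief Propagation and Integer Optima for Weighted Matching and Boolean Graphical Models

Claude

*Autonomous unpublished manuscript*

***Abstract*—For weighted matching, Sanghavi, Malioutov and Willsky showed that the odd and even iterations of max-product bound every optimum of the linear programming (LP) relaxation from above and below. The integral coordinates of an LP optimum can disagree with every max-weight matching, so this leaves open whether max-product can settle on a wrong edge. We show that it cannot. With synchronous updates and uniform initial messages, the same bounds hold for every optimum of the *integer* program, in every graph and at every iteration. This follows from a theorem on arbitrary graphical models with Boolean variables: if the belief at the root of a computation tree has one sign, and stays bounded away from zero, over all boundary conditions, then the root variable takes the corresponding value in every MAP assignment. We then construct examples that mark the limits of these results. Among packing constraints on 0/1 variables, the odd-even bounds extend to matroids and to nothing else: three copies of any other such constraint, suitably weighted, make max-product permanently wrong although the LP is tight. The theorem on computation trees fails for variables with three values, already on a triangle.**

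***Index Terms*—Belief propagation, computation tree, graphical models, matching, matroids, persistency.**

## I. Introduction

Max-product belief propagation solves an optimization problem on a computation tree, and its output is used as an estimate for the original graph. For weighted matching, Sanghavi, Malioutov and Willsky [1] tied this estimate to the LP relaxation. If the LP has a unique optimum and that optimum is integral, max-product finds it. They also proved a converse for each edge: an estimate of 0 at an odd time, or of 1 at an even time, is the value of that edge in every LP optimum. They expected the converse to hold beyond matching and covering.

This paper asks how far that converse can be improved, in its conclusion and in its scope. The conclusion concerns the relaxation, and an edge can have mass 1 in the unique LP optimum while belonging to no max-weight matching. Agreement with the LP therefore does not show that an estimate is correct. We prove the following.

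- In any model with Boolean variables, a value that the computation tree forces under all boundary conditions is taken by every optimum of the integer program (Theorem 1). There is no assumption on girth, on the size or form of the factors, or on tightness of the LP.
- For matching, and for any system of matroid constraints, the converse of [1] holds for the integer program as well (Theorem 2). Here max-product is run synchronously from uniform messages. It never converges to a wrong value on any edge, and it must fail wherever the LP and the integer program disagree (Corollary 1).
- Every packing constraint that is not a matroid admits a counterexample, both to Theorem 2 and to its LP version (Theorem 3). We prove this dichotomy for all nonincreasing factors that are finite at zero and at the unit vectors.
- Theorem 1 is false for variables with three values (Theorem 4).

The first two results are not statements about fixed points. Max-product for matching does have fixed points with wrong estimates (Example 3), and Theorem 2 shows that the standard run does not reach them.

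Section II reviews earlier work. Sections III and IV define the model and the algorithm. Section V states and proves Theorems 1 and 2, and Section VI contains the counterexamples.

## II. Related Work

Convergence of max-product for matching was proved for bipartite graphs with a unique optimum in [2], and for general graphs with a unique, integral LP optimum in [1], [3]. Holldack [4] showed that the time bound of [2] has the right order. The odd-even converse was proved for independent sets in [5]. Even and Halabi [6] extended it to packing and covering programs with 0/1 constraint matrices, and theirs is the closest earlier result. These converses all compare max-product with the LP. For 0/1 variables we recover them and add the comparison with the integer program. The result of [6] also allows larger integer ranges, which we do not treat. For general models, Weiss and Freeman [7] showed that fixed points are locally optimal; it is well known that they need not be globally optimal.

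A relaxation is called *persistent* if its integral coordinates extend to an integer optimum. This property holds for the edge relaxation of independent set [8] and for Boolean models with pairwise factors [9]; see [10] for a message-passing version. In those two cases, the integer part of Theorem 1 can be deduced from its LP part. That route is closed for matching (Example 1). Moreover, Rodríguez-Heck *et al.* [11] proved, under mild conditions, that the edge relaxation is the only persistent formulation of independent set other than the exact one. In particular the clique relaxation is not persistent, whereas Theorem 2 applies to max-product on clique constraints. Other persistency criteria for larger factors use different algorithms or additional tests [12]–[14].

Boundary conditions on the computation tree were used in [15] to study convergence. Bounds on the *true* marginals are usually obtained from subtrees or trees of self-avoiding walks [16], [17]. Theorem 1 uses the full computation tree, which may wind around short cycles any number of times. A simple relative of Theorem 2 is the correctness of Karp–Sipser leaf removal [18]. Our passage from integer optima to LP optima is the graph-cover argument of [19], [6].

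## III. The Integer Program and its LP Relaxation

A *Boolean model* consists of finitely many variables $v$, with real weights $w_v$, and finitely many factors $C$. We also write $C$ for the set of variables of a factor. Each factor has a function $f_C:\{0,1\}^C\to\mathbb R\cup\{-\infty\}$. The MAP problem is

$$\mathsf{IP}:\quad \max_{x\in\{0,1\}^V} H(x),\qquad H(x)=\sum_v w_vx_v+\sum_C f_C(x_C).$$

We assume that its value $H^*$ is finite. We also assume that no factor by itself fixes a variable: for each $v\in C$, the function $f_C$ is finite at some point with $x_v=0$ and at some point with $x_v=1$.

The relaxation $\mathsf{LP}$ chooses $x\in[0,1]^V$ and, for each $C$, a distribution $\mu_C$ with mean $x_C$ on the points where $f_C$ is finite. It maximizes $\sum_v w_vx_v+\sum_C\mathbb E_{\mu_C}f_C$.

A *penalty factor* is a nonincreasing function that is finite at zero and at the unit vectors. A *packing constraint* is a penalty factor with values in $\{0,-\infty\}$. It is a *matroid constraint* if its feasible sets are the independent sets of a matroid. In weighted matching the variables are the edges, and each node is the matroid constraint that at most one of its edges is chosen. Then $\mathsf{LP}$ is the relaxation studied in [1].

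*Example 1 (The LP Can Be Integral and Wrong):* Join two triangles by a path with $2k+1$ edges, where $k\ge1$. Give the even-numbered path edges weight $1+\epsilon$, with $0<\epsilon<1/k$, and all other edges weight 1.

The unique perfect matching has weight $k+3$ and uses the odd-numbered path edges. Any other matching has weight at most $k+2+k\epsilon$, so the perfect matching is the unique optimum of $\mathsf{IP}$.

The unique optimum of $\mathsf{LP}$ puts mass $\frac12$ on the triangle edges and mass 1 on the even-numbered path edges. This follows by complementary slackness, using dual values $\frac12$ on the triangle nodes and $\frac{1+\epsilon}2$ on the remaining nodes.

Thus $\mathsf{LP}$ is integral and wrong on the entire path. On these edges the converse in [1] allows max-product to converge, but only to wrong values. ■

## IV. Max-Product and its Interval Version

We write messages as log-ratios. A variable $h\in C$ sends $C$ an *offer* $o_h\in\mathbb R$. The reply to $v\in C$ is

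$$A_{C\to v}(o)=\max_{z:\,z_v=0}\Big[f_C(z)+\sum_{h\in C\setminus v}o_hz_h\Big]-\max_{z:\,z_v=1}\Big[f_C(z)+\sum_{h\in C\setminus v}o_hz_h\Big].\tag{1}$$

This is a continuous real function that does not depend on $o_v$. If $o_v>A_{C\to v}(o)$, every maximizer of $f_C(z)+o\cdot z$ has $z_v=1$. If $o_v<A_{C\to v}(o)$, every maximizer has $z_v=0$. Below, sums over $D$ run over the factors containing $v$.

**Max-Product**

- **(INIT)** Set $a^1_{C\to v}=0$ for all $v\in C$.
- **(ITER)** For $t\ge1$, compute
$$o^t_{v\to C}=w_v-\sum_{D\ne C}a^t_{D\to v},\qquad a^{t+1}_{C\to v}=A_{C\to v}(o^t_{\cdot\to C}).$$
- **(ESTIM)** The belief is $b^t_v=w_v-\sum_D a^t_{D\to v}$. The estimate $\hat x^t_v$ is $1$, $0$ or $?$ according as $b_v^t$ is positive, negative or zero.

For matching, $A_{C\to v}(o)=\max(0,\max_{h\ne v}o_h)$. This is the algorithm of [1], with time counted as in their computation trees.

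To account for all boundary conditions, we run the same recursion on intervals. Set $O^0_{v\to C}=\mathbb R$. For $t\ge1$, let $I^t_{C\to v}$ be the closure of

$$\{A_{C\to v}(o):\ o_h\in O^{t-1}_{h\to C}\text{ for all }h\in C\},$$

and define

$$O^t_{v\to C}=w_v-\sum_{D\ne C}I^t_{D\to v},\qquad B^t_v=w_v-\sum_D I^t_{D\to v}.$$

We write $L^t_{C\to v}\le U^t_{C\to v}$ for the endpoints of $I^t_{C\to v}$, which may be infinite. By induction, all these intervals are nonempty and shrink as $t$ grows.

Consider the computation tree rooted at $v$ with $t$ levels of factors, and give each variable on its lowest level an arbitrary real weight. Distinct branches use distinct copies of the variables. Hence $B_v^t$ is exactly the closure of the set of root beliefs obtained in this way.

We say that $v$ is *forced to 1* at time $t$ if $\inf B^t_v>0$, and *forced to 0* if $\sup B^t_v<0$. A forced variable stays forced to the same value.

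Finally, call a penalty factor *repulsive* if each of its messages $A_{C\to v}$ is nondecreasing in every offer. This is a form of the substitutes condition of economics [20], but we need only the definition and the following lemma, which is proved in the appendix.

*Lemma 1:* A packing constraint is repulsive if and only if it is a matroid constraint.

## V. Main Results

*Theorem 1:* In any Boolean model, suppose that $v$ is forced to $s\in\{0,1\}$ at some time. Then $x^*_v=s$ for every optimum $x^*$ of $\mathsf{IP}$, and for every optimum $x^*$ of $\mathsf{LP}$.

*Theorem 2:* Suppose that every factor is a repulsive penalty factor. Let $x^*$ be any optimum of $\mathsf{IP}$ or of $\mathsf{LP}$. Then for every variable $v$:

1) If $x^*_v>0$, then $\hat x^t_v\in\{1,?\}$ at all odd times $t$.
2) If $x^*_v<1$, then $\hat x^t_v\in\{0,?\}$ at all even times $t$.

*Corollary 1:* Run max-product for weighted matching on any graph. An edge with estimate 1 at some even time belongs to every max-weight matching. An edge with estimate 0 at some odd time belongs to none. If an optimum of $\mathsf{IP}$ and an optimum of $\mathsf{LP}$ differ on an edge, its estimate converges neither to 0 nor to 1.

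*Remark 1:* In Example 1, Corollary 1 rules out convergence on every edge, while the converse in [1] does so on only six. A graph of this shape, with $k=1$, is used in [1] to show that max-product can be less informative than the LP. The corollary gives a reason for this behavior: max-product cannot adopt an LP value that is wrong.

*Remark 2:* By Lemma 1, Theorem 2 covers $b$-matching, set packing and the intersection of any number of matroids. Replacing each $x_v$ by $1-x_v$ negates all weights, messages and beliefs. So the theorem also covers $r$-edge-cover and set cover, with odd and even exchanged, once variables fixed by a single constraint are removed. Several of these problems are NP-hard, and max-product gives a safe rule for fixing variables in each. We make no claim about how many variables it fixes.

### A. Split Assignments

The idea of the proof of Theorem 1 is to let each factor disagree with the global assignment at a price. The prices are taken from the offer intervals. Initially they are prohibitive. Each iteration makes disagreement more attractive, and we show that it never raises the optimal value.

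In this subsection and the next, all factors are real-valued. Then $|A_{C\to v}|\le\max f_C-\min f_C$, so the intervals are compact for $t\ge1$. We replace each $O^0_{v\to C}$ by $[-R,R]$, where $R$ is large enough that this interval contains every $O^1_{v\to C}$. The intervals for $t\ge1$ are left unchanged. They are still nested, and

$$A_{C\to v}(o)\in I^t_{C\to v}\quad\text{whenever } o_h\in O^{t-1}_{h\to C}\text{ for all }h\in C.\tag{2}$$

Write $O^t_{v\to C}=[\ell^t_{v\to C},u^t_{v\to C}]$. For $t\ge1$,

$$\ell^t_{v\to C}=w_v-\sum_{D\ne C}U^t_{D\to v},\qquad u^t_{v\to C}=w_v-\sum_{D\ne C}L^t_{D\to v}.\tag{3}$$

Hence, for any $C\ni v$ and $t\ge1$,

$$\begin{aligned}v\text{ is forced to 1 at time }t&\iff \ell^t_{v\to C}>U^t_{C\to v},\\ v\text{ is forced to 0 at time }t&\iff u^t_{v\to C}<L^t_{C\to v}.\end{aligned}\tag{4}$$

Let $K_t$ be the set of variables forced at time $t$, and let $K_0=\emptyset$. A 0/1 vector *respects* $K_t$ if each of its coordinates in $K_t$ has the forced value.

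A *split assignment* $S$ consists of $x\in\{0,1\}^V$ and a *view* $y^C\in\{0,1\}^C$ for each factor. It respects $K_t$ if $x$ and all the views do. A *price system* $P$ is a family of compact intervals $P_{v\to C}$. Define

$$\Phi_P(S)=\sum_vw_vx_v+\sum_Cf_C(y^C)+\sum_C\sum_{v\in C}\ \min_{p\in P_{v\to C}}p\,(y^C_v-x_v).\tag{5}$$

The *price term* of the pair $(v,C)$ is zero if $y_v^C=x_v$. It is the lower endpoint of $P_{v\to C}$ if $(x_v,y^C_v)=(0,1)$, and minus the upper endpoint if $(x_v,y^C_v)=(1,0)$. When all views agree with $x$, we have $\Phi_P(S)=H(x)$.

We call $P$ *$K_t$-safe* if $\Phi_P(S)\le H^*$ for every $S$ that respects $K_t$.

The next lemma, proved in the appendix, says that a factor can change its view of one variable at a cost bounded by its message. It can do so without disturbing the forced variables.

*Lemma 2:* Let $t\ge1$, and let $P$ satisfy $P_{h\to D}\subseteq O^{t-1}_{h\to D}$ for all $h\in D$. Fix a split assignment, a factor $C$ and a variable $v\in C\setminus K_{t-1}$. Put

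$$\varphi(z)=f_C(z)+\sum_{h\in C\setminus v}\ \min_{p\in P_{h\to C}}p\,(z_h-x_h).$$

(a) If $y^C_v=0$ and $u^{t-1}_{v\to C}\ge U^t_{C\to v}$, there is a view $z$ respecting $K_{t-1}$ with $z_v=1$ and $\varphi(z)\ge\varphi(y^C)-U^t_{C\to v}$.

(b) If $y^C_v=1$ and $\ell^{t-1}_{v\to C}\le L^t_{C\to v}$, there is a view $z$ respecting $K_{t-1}$ with $z_v=0$ and $\varphi(z)\ge\varphi(y^C)+L^t_{C\to v}$.

Note that $\varphi$ is the whole contribution of $C$ to (5), except for the price term of $(v,C)$, and that it does not involve $x_v$. So the lemma can be applied independently at all the factors containing $v$.

### B. Proof of Theorem 1 for Real-Valued Factors and IP

We prove by induction on $t$ that

(i) every optimum of $\mathsf{IP}$ respects $K_t$, and

(ii) the price system $O^t$ is $K_t$-safe.

For $t=0$, statement (i) is empty. Statement (ii) holds for large $R$, since each disagreement contributes $-R$ to (5). Now let $t\ge1$, and assume both statements for $t-1$.

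Complementing all variables negates weights, messages and prices, and shifts $H$ and $\Phi_P$ by the same constant. It therefore suffices to treat one of each pair of symmetric cases.

*Step 1: Proof of (i).* Suppose that $v\notin K_{t-1}$ is forced to 1 at time $t$, and that some optimum $x$ has $x_v=0$. Start with the split assignment in which all views agree with $x$. It has value $H^*$ and respects $K_{t-1}$.

For every $C\ni v$, nestedness and (4) give
$$u^{t-1}_{v\to C}\ge\ell^t_{v\to C}>U^t_{C\to v}.$$
Apply Lemma 2(a) at each such $C$, with $P=O^{t-1}$, and change $x_v$ to 1. The price terms of $v$ are zero both before and after this change. The new split assignment respects $K_{t-1}$, and its value is at least

$$H^*+w_v-\sum_D U^t_{D\to v}>H^*.$$

This contradicts (ii) for $t-1$. Variables forced to 0 are symmetric.

*Step 2: Proof of (ii).* Start from $P=O^{t-1}$. For the variables $v\notin K_t$, move the endpoints of the intervals $P_{v\to C}$ to those of $O^t_{v\to C}$, one endpoint at a time. Throughout this process,

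$$O^t_{h\to D}\subseteq P_{h\to D}\subseteq O^{t-1}_{h\to D}\quad\text{for all }h\in D.\tag{6}$$

We claim that each move preserves $K_{t-1}$-safety. This suffices. A split assignment that respects $K_t$ also respects $K_{t-1}$, and it has no disagreement on $K_t$. Its value under the final $P$ therefore equals its value under $O^t$.

By symmetry, consider a move from $P$ to $P'$ that raises the lower endpoint of $P_{v\to C}$ to $q=\ell^t_{v\to C}$. Let $S$ respect $K_{t-1}$. Its value is unchanged by the move unless $x_v=0$ and $y^C_v=1$, so assume this. The price term of $(v,C)$ in $\Phi_{P'}(S)$ is then $q$.

We construct a split assignment $S'$ that respects $K_{t-1}$, has no disagreement at $(v,C)$, and satisfies $\Phi_{P'}(S')\ge\Phi_{P'}(S)$. The claim then follows, because $\Phi_{P'}(S')=\Phi_P(S')\le H^*$.

*Case 1: $q<L^t_{C\to v}$.* Here $\ell^{t-1}_{v\to C}\le q<L^t_{C\to v}$, so Lemma 2(b) applies at $C$. Replace $y^C$ by the view that it provides. This loses the price term $q$ and gains at least $L^t_{C\to v}>q$.

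*Case 2: $q\ge L^t_{C\to v}$.* Change $x_v$ to 1. This gains $w_v$ and loses the price term $q$. We show that every other factor $D\ni v$ can be made to agree with $x_v=1$ at a loss of at most $U^t_{D\to v}$.

If $y^D_v=1$, keep the view. The loss is the old price term of $(v,D)$. By (6), it is at most $\ell^t_{v\to D}$. Since $v\notin K_t$, (4) gives $\ell^t_{v\to D}\le U^t_{D\to v}$.

If $y^D_v=0$, then (3) and the case assumption give

$$\begin{aligned}u^{t-1}_{v\to D}\ge u^t_{v\to D}&=w_v-L^t_{C\to v}-\sum_{D'\ne C,D}L^t_{D'\to v}\\&\ge w_v-q-\sum_{D'\ne C,D}U^t_{D'\to v}=U^t_{D\to v}.\end{aligned}$$

So Lemma 2(a) applies at $D$. It provides a view that agrees with $x_v=1$, at a loss of at most $U^t_{D\to v}$.

The total change is at least $w_v-q-\sum_{D\ne C}U^t_{D\to v}$, which is zero by (3). This proves the claim and completes the induction. ■

### C. Completing the Proof of Theorem 1

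Hard constraints are handled by the following lemma, proved in the appendix.

*Lemma 3:* Fix a Boolean model and a time $t$. Replace each factor by the real-valued factor
$$\tilde f_C(y)=\max_z\big[f_C(z)-M\|y-z\|_1\big].$$
For all sufficiently large $M$, the new model has the same optima of $\mathsf{IP}$, and its intervals satisfy $\tilde B^t_v\subseteq B^t_v$.

A variable forced in the original model is thus forced to the same value in the new one. This proves the statement about $\mathsf{IP}$ for all Boolean models.

For $\mathsf{LP}$, it suffices to consider an optimal vertex $(x^*,\mu)$. It is rational; let $N$ be a common denominator. Take $N$ copies of each variable $v$, and assign the value 1 to $Nx_v^*$ of them. Take $N$ copies of each factor $C$, and label $N\mu_C(z)$ of them with $z$. For each $v\in C$, exactly $Nx^*_v$ labels have $z_v=1$. We can therefore join the copies of $C$ bijectively to the copies of $v$ so that labels and values agree.

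The result is a Boolean model covering the original one, together with an assignment whose value is $N$ times the LP optimum. This assignment is optimal, because every feasible assignment of the cover averages to a feasible point of $\mathsf{LP}$.

By induction on time, each copy of a variable has the same intervals as the original. If $v$ is forced to $s$, the statement about $\mathsf{IP}$, applied to the cover, shows that every copy of $v$ has value $s$. Hence $x_v^*=s$. ■

### D. Proof of Theorem 2

Since $f_C$ is nonincreasing, (1) is nonnegative. Thus $L^1\ge0=a^1$, where inequalities are coordinatewise.

If $L^t\ge a^t$, every offer in $O^t_{v\to C}$ is at most $o^t_{v\to C}$. The factors are repulsive, so $U^{t+1}\le a^{t+1}$. In the same way, $U^t\le a^t$ implies $L^{t+1}\ge a^{t+1}$. Therefore

$$\sup B_v^t\le b_v^t\quad(t\text{ odd}),\qquad \inf B_v^t\ge b_v^t\quad(t\text{ even}).$$

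An estimate of 0 at an odd time means that $v$ is forced to 0. An estimate of 1 at an even time means that $v$ is forced to 1. Theorem 1 now gives both parts, and Corollary 1 follows. ■

## VI. Limits to Further Extensions

### A. Other Factors

No penalty factor can be added to those allowed in Theorem 2.

*Theorem 3:* Let $f$ be a penalty factor that is not repulsive. There is a Boolean model whose factors are three copies of $f$, with two variables $v$ and $h$, such that:

1) $\mathsf{IP}$ and $\mathsf{LP}$ have the same value, and every optimum of either has $x_v=x_h=0$.
2) $\hat x_v^t=\hat x_h^t=1$ for all $t\ge1$.

*Corollary 2:* Let $\mathcal F$ be a set of penalty factors. The odd-even bounds hold for all models built from $\mathcal F$ if and only if every member of $\mathcal F$ is repulsive. This is true whether the bounds are required for $\mathsf{IP}$, for $\mathsf{LP}$, or for both. For packing constraints, the condition is that every member is a matroid.

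*Proof of Theorem 3:* Choose coordinates $v\ne h$, and offers $o_k$ on the other coordinates, such that the message to $v$ is not a nondecreasing function of the offer $s$ from $h$. For $i,j\in\{0,1\}$, let

$$g_{ij}=\max\Big\{f(z)+\sum_{k\ne v,h}o_kz_k:\ z_v=i,\ z_h=j\Big\}.$$

The values $g_{00},g_{01},g_{10}$ are finite, and the message to $v$ is

$$\max(g_{00},\,g_{01}+s)-\max(g_{10},\,g_{11}+s).$$

This is nondecreasing in $s$ unless $g_{11}$ is finite and $J=g_{00}+g_{11}-g_{01}-g_{10}>0$. So both of these conditions hold.

Put $\alpha=g_{01}-g_{11}$ and $\beta=g_{10}-g_{11}$. They are nonnegative because $f$ is nonincreasing. The message to $v$ equals $\alpha$ whenever the offer from $h$ is at least $\beta+J$. Likewise, the message to $h$ equals $\beta$ whenever the offer from $v$ is at least $\alpha+J$.

Take three copies of $f$ that share $v$ and $h$. Each other coordinate $k$ of each copy is a private variable with weight $o_k$, so its offer is always $o_k$. Set

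$$w_v=3\alpha+\tfrac54J,\qquad w_h=3\beta+\tfrac54J.$$

The initial offers from $v$ and $h$ exceed $\alpha+J$ and $\beta+J$. So all messages to $v$ become $\alpha$, and all messages to $h$ become $\beta$. The offers are then $\alpha+\frac54J$ and $\beta+\frac54J$, and these messages never change again. Both beliefs are positive at time 1 and equal $\frac54J$ afterwards. This proves part 2.

Now optimize over the private variables, and subtract the constant $3(g_{11}+\alpha+\beta)$. The objective is $3J$ at $(x_v,x_h)=(0,0)$. It is $\frac52J$ at $(1,1)$, and $\frac54J$ at each of the other two points. So every optimum of $\mathsf{IP}$ has $x_v=x_h=0$.

For $\mathsf{LP}$, divide $w_v$ and $w_h$ equally among the three copies. The objective becomes a sum of three expectations of the same function of a copy's variables. By the preceding calculation, that function has maximum $H^*/3$, attained only with $z_v=z_h=0$. This proves part 1. ■

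*Example 2 (A Single Coefficient 2):* Consider

$$\max\ \tfrac54(x_v+x_h)+x_1+x_2+x_3\quad\text{s.t.}\quad x_v+x_h+2x_i\le2,\quad i=1,2,3.$$

The unique optimum chooses $x_1,x_2,x_3$. From time 2 on, max-product chooses $x_v$ and $x_h$ instead, and is wrong on all five variables. Thus the converse in [6] does not extend to matrices with entries in $\{0,1,2\}$. ■

### B. Variables with Three Values

Theorem 1 says that a Boolean value excluded by the computation tree, under all boundary conditions, occurs in no MAP assignment. This fails for the next alphabet size.

*Theorem 4:* There is a pairwise model on a triangle, with values in $\{0,1,2\}$, whose unique MAP assignment is all-zero and which has the following property. On every sufficiently deep computation tree, under every boundary condition, the best assignment with root value 0 is at least 1 below the optimum.

*Proof:* Each nonzero variable earns 1. An edge earns 0 if its endpoints have values $(0,0)$, $(1,2)$ or $(2,1)$. Otherwise it is *violated* and earns $-4$. On the triangle, every assignment except the all-zero one violates an edge, and so has value at most $-1$.

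The computation tree is a path. Fix the values of its two end variables, and suppose that there are at least eight free variables on each side of the root. Take any assignment with root value 0. Consider the maximal run of free variables with value 0 that contains the root, and relabel it $1,2,1,2,\ldots$.

This earns 1 for each variable in the run and violates no edge inside it. An edge leaving the run was already violated, unless it leads to an end variable with value 0. If there is no such edge, the gain is at least 1. If there is one, the run has at least nine variables and the total loss is at most 8, so the gain is again at least 1.

The end values were not changed, so the conclusion also holds for arbitrary boundary weights. ■

### C. Fixed Points and Sufficiency

The last two examples concern ordinary matching. The first shows that Corollary 1 depends on the initial messages. The second shows that agreement of $\mathsf{IP}$ and $\mathsf{LP}$ on an edge, while necessary for convergence, is not sufficient.

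*Example 3 (A Wrong Fixed Point):* Join two triangles with edge weights 2 by a bridge of weight 1. Setting every message $a_{C\to v}$ to 1 gives a fixed point. The belief of the bridge is $-1$, although the bridge lies in the unique max-weight matching. ■

*Example 4 (Agreement without Convergence):* Take $K_{3,3}$ with unit weights, and attach a pendant edge of weight $\frac12$ to a node $i$. The dual solution equal to 1 on the side of $i$, and 0 elsewhere, shows that every optimum of $\mathsf{IP}$ or $\mathsf{LP}$ omits the pendant edge.

At even times, all messages from nodes of $K_{3,3}$ equal 1. At odd times $t\ge3$ they equal 0, except that $i$ sends $\frac12$ to its three unit edges. The belief of the pendant edge therefore alternates between $-\frac12$ and $\frac12$. ■

## Appendix

*Proof of Lemma 1:* Consider a matroid constraint with rank function $r$, and let $T_\theta=\{h\ne v:o_h\ge\theta\}$. By the greedy algorithm, the two maxima in (1) are
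$$\int_0^\infty r(T_\theta)\,d\theta\quad\text{and}\quad\int_0^\infty\big(r(T_\theta\cup\{v\})-1\big)\,d\theta.$$
Their difference is the measure of the set of $\theta>0$ for which $T_\theta$ spans $v$. It is nondecreasing in $o$.

Conversely, suppose that a nonempty family closed under taking subsets is not a matroid. By the local form of the augmentation axiom [21, Ch. 39], there is a set $T$, and distinct elements $k,v,h$ outside it, such that $T\cup\{k\}$ and $T\cup\{v,h\}$ are feasible while $T\cup\{k,v\}$ and $T\cup\{k,h\}$ are not.

Give offer 3 to the elements of $T$, offer 1 to $k$, and offer $s\in[0,1]$ to $h$. Give all remaining elements negative offers. The two maxima in (1) are $3|T|+1$ and $3|T|+s$. The message to $v$ is $1-s$, which decreases with $s$. ■

*Proof of Lemma 2:* Write $y=y^C$. For $h\in C\setminus v$, set $o_h=u^{t-1}_{h\to C}$ if $y_h=1$, and $o_h=\ell^{t-1}_{h\to C}$ if $y_h=0$. For every view $z$ and every $p\in P_{h\to C}$, we have $p(z_h-y_h)\ge o_h(z_h-y_h)$. Hence

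$$\varphi(z)-\varphi(y)\ge F(z)-F(y),\qquad\text{where }F(z)=f_C(z)+\sum_{h\in C\setminus v}o_hz_h.$$

For (a), let $z$ maximize $F$ subject to $z_v=1$. By (1) and (2),
$$F(z)-F(y)\ge-A_{C\to v}(o)\ge-U^t_{C\to v}.$$
Set $o_v=u^{t-1}_{v\to C}$. The hypothesis gives $o_v\ge A_{C\to v}(o)$.

For (b), let $z$ maximize $F$ subject to $z_v=0$. Then
$$F(z)-F(y)\ge A_{C\to v}(o)\ge L^t_{C\to v}.$$
Set $o_v=\ell^{t-1}_{v\to C}$. The hypothesis gives $o_v\le A_{C\to v}(o)$.

In both cases $z$ is an *unconstrained* maximizer of $f_C(z)+o\cdot z$, and $o_h\in O^{t-1}_{h\to C}$ for every $h\in C$, including $v$.

It remains to check that $z$ respects $K_{t-1}$. There is nothing to check if $t=1$. If $h\in C$ is forced to 1 at time $t-1\ge1$, then (4), nestedness and (2) give

$$o_h\ge\ell^{t-1}_{h\to C}>U^{t-1}_{C\to h}\ge U^t_{C\to h}\ge A_{C\to h}(o).$$

So every unconstrained maximizer has $z_h=1$. Variables forced to 0 are symmetric. ■

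*Proof of Lemma 3:* For large $M$, we have $\tilde f_C=f_C$ wherever $f_C$ is finite. At all other points, $\tilde f_C\to-\infty$ as $M\to\infty$. So the optima of $\mathsf{IP}$ are unchanged for large $M$.

Let $\kappa(s)=\max(-M,\min(M,s))$. For $z_h\in\{0,1\}$,

$$\max_{y_h\in\{0,1\}}\big[o_hy_h-M|y_h-z_h|\big]=\kappa(o_h)z_h+\max(0,o_h-M).$$

Let $G_0,G_1$ be the two maxima in (1) for $f_C$, with offers $\kappa(o_h)$. The last display shows that the message of $\tilde f_C$ is

$$\tilde A_{C\to v}(o)=\max(G_0,G_1-M)-\max(G_1,G_0-M)=\kappa\big(A_{C\to v}(\kappa(o))\big).$$

Take $M$ so large that $[-M,M]$ meets all the original intervals up to time $t$. Then $\kappa$ maps each of these intervals into itself. Starting from $\tilde O^0=O^0$, induction gives $\tilde I^\tau\subseteq I^\tau$ and $\tilde O^\tau\subseteq O^\tau$ for $1\le\tau\le t$. Hence $\tilde B_v^t\subseteq B_v^t$. ■
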